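# Is One Induction Enough to Bound the Estimation Error?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Rosasco, De Vito, Caponnetto, Piana and Verri on the estimation error of empirical risk minimization in a ball of a reproducing kernel Hilbert space. We add an arbitrary linear functional to the gap between expected and empirical risk. The exponential moment of the largest gap can then be bounded by a single induction on the number of examples. The proof uses no covering, no second sample and no previously established concentration inequality. The resulting bound is explicit, and it is at least as tight as the original one for every value of the parameters.

## 1 Introduction

To justify empirical risk minimization, one must show that a function chosen for its performance on the examples also performs well on new data. Rosasco et al. (2004) proved this for convex losses on a ball of a Reproducing Kernel Hilbert Space (RKHS), with a bound in which the constants of the loss appear explicitly. Their comparison of convergence rates rests on this result, the Theorem of their Section 3.

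There are two standard proofs. The original one follows Cucker and Smale (2002). It uses compactness of the ball in the sup norm to obtain a finite cover, applies Hoeffding's inequality at each center, and inverts the resulting confidence bound. The other uses Rademacher averages (Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002; Kakade et al., 2008; see Bandeira et al., 2026, for a recent account). It chains McDiarmid's inequality, symmetrization, the contraction lemma and an estimate for random sums in Hilbert space.

The purpose of this paper is to replace these chains of results with one elementary induction. We prove a stronger statement, containing a free vector $h$ of the RKHS. Removing one example replaces $h$ with two vectors $h+u$ and $h-u$, and the parallelogram law controls the cost. When no examples are left, the statement is the formula for the norm of $h$. The only probabilistic inequalities required are those of Jensen, Cauchy–Schwarz and Markov.

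Our contribution is the proof. Bounds of the form we obtain are known from the Rademacher approach, and the individual devices have precedents, which we identify after the Lemma.

Section 2 sets out the assumptions and Section 3 contains the whole proof. Section 4 checks that the original bound is recovered with its constants, and compares the three arguments. Section 5 concludes.

## 2 Preliminaries

We work in the setting of Rosasco et al. (2004) and isolate the two properties that the proof needs.

### 2.1 Notation

Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R$ be compact, and let $p$ be any probability measure on $Z=X\times Y$. The training set $D$ consists of $\ell$ independent examples $z_i=(\mathbf x_i,y_i)$ with law $p$. We write $\mathbb E$ for expectation over $D$, and $\mathbb E_z$ for integration against $p$ in the single variable $z=(\mathbf x,y)$.

Given a measurable loss $V:\mathbb R\times Y\to[0,\infty)$, put $V_f(z)=V(f(\mathbf x),y)$. The expected and empirical risks are

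$$I[f]=\mathbb E_zV_f(z),\qquad I_{emp}[f]=\frac1\ell\sum_{i=1}^\ell V_f(z_i).$$

### 2.2 Kernel and hypothesis space

Let $\mathcal H$ be the RKHS of a continuous kernel $K$ on $X$. With $K_{\mathbf x}=K(\cdot,\mathbf x)$, we have $f(\mathbf x)=\langle f,K_{\mathbf x}\rangle$. For $R>0$ set

$$\mathcal H_R=\{f\in\mathcal H:\|f\|\le R\},\qquad C_K=\max_{\mathbf x\in X}\|K_{\mathbf x}\|,\qquad M=C_KR.$$

Functions in $\mathcal H_R$ take values in $[-M,M]$. We denote by $f_D$ and $f_R$ any minimizers over $\mathcal H_R$ of $I_{emp}$ and $I$, respectively. All suprema below are over $\mathcal H_R$.[^1]

### 2.3 Loss functions

The convex losses of Rosasco et al. (2004) come with two constants. For every $y\in Y$, the map $V(\cdot,y)$ is Lipschitz on $[-M,M]$ with constant $L=L_M>0$, and $V(0,y)\le C_0$. Put

$$B=LM+C_0.$$

Then, for all $f,g\in\mathcal H_R$ and $z\in Z$,

$$0\le V_f(z)\le B,\qquad |V_f(z)-V_g(z)|\le L\,|\langle f-g,K_{\mathbf x}\rangle|. \tag{1}$$

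Nothing else about the loss is used in Section 3. We assume $B>0$, since otherwise all risks vanish.

## 3 Estimation error bounds by induction

For $h\in\mathcal H$ and $0\le k\le\ell$, define

$$S_k(h)=\sup_f\Big\{\langle f,h\rangle+\sum_{i=1}^k\big(I[f]-V_f(z_i)\big)\Big\}. \tag{2}$$

The quantity we want to bound is $S_\ell(0)=\ell\sup_f(I[f]-I_{emp}[f])$.

**Lemma.** *Assume (1) and let $\lambda>0$. For all $0\le k\le \ell$ and $h\in\mathcal H$,*

$$\ln\mathbb E\,e^{\lambda S_k(h)}\le\lambda\sqrt{R^2\|h\|^2+4kL^2M^2}+\frac{k\lambda^2B^2}{2}. \tag{3}$$

**Proof.** The case $k=0$ is the identity $S_0(h)=R\|h\|$. Suppose that (3) holds for some $k<\ell$ and every $h$. Fix $h$ and $z_1,\dots,z_k$, let $A(f)$ be the expression in braces in (2), and put

$$T_\pm(z)=\sup_f\big\{A(f)\pm(2V_f(z)-B)\big\},\qquad u_z=2LK_{\mathbf x}.$$

By the first part of (1), both $T_+(z)$ and $T_-(z)$ lie within $B$ of $S_k(h)$, so $|T_+(z)-T_-(z)|\le2B$. By the second part,

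$$T_+(z)+T_-(z)\le\sup_{f,g}\big\{A(f)+A(g)+|\langle f-g,u_z\rangle|\big\}=S_k(h+u_z)+S_k(h-u_z). \tag{4}$$

The equality holds because the symmetry between $f$ and $g$ lets us drop the absolute value.

Now $A(f)+I[f]-V_f(z_{k+1})$ is the average of $\mathbb E_z[A(f)+2V_f(z)-B]$ and $A(f)-2V_f(z_{k+1})+B$. Therefore

$$S_{k+1}(h)\le\tfrac12\,\mathbb E_zT_+(z)+\tfrac12\,T_-(z_{k+1}). \tag{5}$$

Apply Jensen's inequality to (5) and integrate over $z_{k+1}$. Using $\cosh s\le e^{s^2/2}$ and (4), we get

$$\begin{aligned}
\mathbb E_{z_{k+1}}e^{\lambda S_{k+1}(h)}
&\le\mathbb E_z\,\frac{e^{\lambda T_+}+e^{\lambda T_-}}2
=\mathbb E_z\Big[\cosh\Big(\lambda\,\frac{T_+-T_-}2\Big)\,e^{\lambda(T_++T_-)/2}\Big]\\
&\le e^{\lambda^2B^2/2}\;\mathbb E_z\,e^{\lambda(S_k(h+u_z)+S_k(h-u_z))/2}.
\end{aligned} \tag{6}$$

It remains to integrate over $z_1,\dots,z_k$. We do this with $z$ held fixed, so that $h\pm u_z$ are fixed vectors. The Cauchy–Schwarz inequality and the induction hypothesis give

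$$\begin{aligned}
\ln\mathbb E\,e^{\lambda(S_k(h+u_z)+S_k(h-u_z))/2}
&\le\frac\lambda2\sum_\pm\sqrt{R^2\|h\pm u_z\|^2+4kL^2M^2}+\frac{k\lambda^2B^2}2\\
&\le\lambda\sqrt{R^2\|h\|^2+R^2\|u_z\|^2+4kL^2M^2}+\frac{k\lambda^2B^2}2,
\end{aligned}$$

where the second line uses concavity of the square root and the parallelogram law. Since $R\|u_z\|\le2LM$ for every $z$, this and (6) give (3) for $k+1$. QED.

Several ideas in this argument come from earlier work. Inequality (4) is the pairing step in the proof by Meir and Zhang (2003) of the contraction lemma of Ledoux and Talagrand (1991). Inequality (5) is a form of symmetrization for one example. The use of $\cosh s\le e^{s^2/2}$ is standard in proofs of the inequalities of Hoeffding (1963) and Azuma (1967). Carrying a free vector through an induction is the Burkholder, or Bellman function, method; see Foster et al. (2018) for its use in online learning, and Pinelis (1994) for related exponential bounds. A square-root potential like the one in (3) appears in Abernethy et al. (2008).

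The closest argument we know is that of Maurer and Pontil (2019), who combine symmetrization and the pairing step in one induction for nonlinear statistics. Their induction bounds an expectation by a Gaussian average, using a second sample, and Slepian's and McDiarmid's inequalities are applied afterwards. Here the induction hypothesis is already the final exponential bound. This is possible because one pair $T_\pm$ serves two purposes: its sum accounts for the size of the hypothesis space, and its difference for the fluctuations.

The theorem of Rosasco et al. (2004) now follows from Markov's inequality.

**Theorem.** *Let $0<\eta<1$, $\ell\ge1$ and $R>0$, and set*

$$\epsilon=\epsilon(\eta,\ell,R)=\frac{2LM+B\sqrt{2\ln(2/\eta)}}{\sqrt\ell}, \tag{7}$$

*which tends to $0$ as $\ell\to\infty$. With probability at least $1-\eta$,*

$$\sup_f\,|I[f]-I_{emp}[f]|\le\epsilon, \tag{8}$$

*and on this event*

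$$I[f_D]\le I_{emp}[f_D]+\epsilon\qquad\text{and}\qquad|I[f_D]-I[f_R]|\le2\epsilon.$$

**Proof.** Let $t=\sqrt{2\ln(2/\eta)}$ and $\lambda=t/(B\sqrt\ell)$. By Markov's inequality and the Lemma with $h=0$,

$$\mathrm{Prob}\{S_\ell(0)>\ell\epsilon\}\le\exp\Big(2\lambda LM\sqrt\ell+\frac{\ell\lambda^2B^2}2-\lambda\ell\epsilon\Big)=e^{-t^2/2}=\frac\eta2.$$

Replacing $V_f$ with $B-V_f$ preserves (1) and reverses the sign of $I[f]-I_{emp}[f]$. The opposite deviation therefore also has probability at most $\eta/2$, which proves (8). On that event, the definitions of $f_R$ and $f_D$ give

$$I[f_R]\le I[f_D]\le I_{emp}[f_D]+\epsilon\le I_{emp}[f_R]+\epsilon\le I[f_R]+2\epsilon.$$

This chain contains both remaining claims. QED.

## 4 Properties of the bound and of its proof

We first show that the simplification costs nothing in strength, and then describe what it saves.

### 4.1 Comparing convergence rates

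Let $N(r)$ be the least number of sup norm balls of radius $r$ that cover $\mathcal H_R$. Rosasco et al. (2004) obtain their error bound, which we call $\epsilon'$, by solving

$$2N\Big(\frac{\epsilon'}{4L}\Big)\exp\Big(-\frac{\ell\epsilon'^2}{8B^2}\Big)\le\eta. \tag{9}$$

We write an inequality because $N$ is a step function, so equality need not be attained.

**Fact.** *Every $\epsilon'>0$ that satisfies (9) is at least the $\epsilon$ of (7).*

**Proof.** Write $N=N(\epsilon'/(4L))$ and $t=\sqrt{2\ln(2/\eta)}>1$. Then (9) reads

$$\ell\epsilon'^2\ge B^2(8\ln N+4t^2).$$

If $N\ge2$, then $8\ln N>5$. Since $5+4t^2-(2+t)^2=(3t-1)(t-1)>0$ and $B\ge LM$, we obtain $\sqrt\ell\,\epsilon'\ge B(2+t)\ge\sqrt\ell\,\epsilon$.

If $N=1$, take $\mathbf x$ with $\|K_{\mathbf x}\|=C_K$. As $f$ ranges over $\mathcal H_R$, the value $f(\mathbf x)$ reaches both $M$ and $-M$. The single covering ball thus has radius at least $M$, so $\epsilon'\ge4LM$. Also $\epsilon'\ge2Bt/\sqrt\ell$. Each of the two terms of (7) is therefore at most $\epsilon'/2$. QED.

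Hence the Theorem implies the original theorem with its original error bound, for all $\eta$, $\ell$ and $R$. It also implies the uniform convergence lemma of that paper: given $\epsilon'$, apply (8) with $\eta$ equal to the left side of (9). If that side is at least $1$, there is nothing to prove.

The dependence on the loss can be read off from (7). For classification with $C_K=1$ we have $C_0=1$, while $L=1$ for the hinge loss, $L\le1/\ln2$ for the logistic loss, and $L=2R+2$ for the square loss. The bound grows linearly in $R$ for the first two and quadratically for the third. This agrees with the original ranking, which is likewise a comparison of upper bounds.

### 4.2 Comparing proofs

Each of the two standard proofs is brief once its supporting results are granted. The appropriate comparison is therefore between complete arguments. Table 1 lists what each one must establish to reach (8) or its analogue.

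*Table 1: Results needed by the three proofs, beyond the Jensen, Cauchy–Schwarz and Markov inequalities.*

| proof | results to be established | auxiliary objects | bound |
|---|---|---|---|
| covering | compactness of $\mathcal H_R$ in $C(X)$; Hoeffding's inequality; passage from the centers to the whole ball; inversion of (9) | a finite cover at each scale | implicit |
| Rademacher | Hoeffding's lemma; the inequality of McDiarmid (1989); symmetrization; the contraction lemma; the Rademacher average of $\mathcal H_R$ | a martingale, a second sample, $\ell$ random signs | explicit |
| Section 3 | the Lemma | a free vector, the pair $T_\pm$ | explicit |

For a single function, which is the case $R=0$ of the Lemma, our induction reduces to an ordinary proof of Hoeffding's inequality. It gives the form $2e^{-\ell\epsilon^2/(2B^2)}$, which the covering proof takes as an input. Uniformity over the ball is obtained within that same induction, by (4), Cauchy–Schwarz and the parallelogram law. The other three steps of the covering proof disappear.

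The Rademacher proof runs through the examples once for McDiarmid's inequality and again for contraction. It also needs separate arguments to introduce the random signs and to remove them. Ours runs through the examples once and forms no Rademacher average.

McDiarmid's inequality can also be avoided by symmetrizing an exponential moment. That route requires the contraction theorem for convex functions of the supremum (Ledoux and Talagrand, 1991, Theorem 4.12), followed by an exponential inequality in Hilbert space. Uniform stability arguments (Bousquet and Elisseeff, 2002) treat strongly convex penalized problems and do not cover arbitrary minimizers over a ball.

**Remark.** The Rademacher proof gives (7) with its second term halved. That improvement is not needed for the original theorem, but our induction gives it too if one quotes Hoeffding's lemma: a random variable $\xi$ with values in an interval of length $B$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda\mathbb E\xi+\lambda^2B^2/8}$ (Hoeffding, 1963). As a function of $z_{k+1}$, the quantity $S_{k+1}(h)$ is such a variable. By (5), its mean is at most $\mathbb E_z(T_++T_-)/2$. Jensen's inequality and (4) then give the final bound of (6) with $B/2$ in place of $B$, and the rest of the argument is unchanged.

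## 5 Conclusion

The estimation error bound of Rosasco et al. (2004) follows from a single induction on the number of examples, once a free linear term is placed inside the supremum. The argument recovers both their theorem and their uniform convergence lemma with the original constants, and it gives a closed formula for the error.

The proof also shows which assumptions carry the result. Convexity of the loss matters only through (1). Compactness of $X$ and continuity of $K$ serve only to make $C_K$ finite and to settle measurability and the existence of extrema. The geometry of the hypothesis space enters through the parallelogram law.

[^1]: The space $\mathcal H$ is separable, and every expression we maximize is bounded and continuous on $\mathcal H_R$. The suprema can therefore be restricted to a fixed countable dense set. They are jointly measurable in the examples, and Fubini's theorem applies.
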